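# Tail Probabilities Suffice: A Short Proof of the Top-Ambiguity Theorem in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier answers only when it is confident, and its selective risk is its error rate on the samples it answers. Ding, Cao and Luo proved that an ensemble has a lower selective risk than a member model at every sufficiently small coverage, under three assumptions. The members agree on definite samples and have bounded joint densities on ambiguous ones; the member's limiting risk at high confidence is larger on ambiguous samples; and its confidence density has a finite positive limit at 1 on both kinds of sample. We give a short proof of this theorem under the same assumptions. The proof uses no auxiliary lemma and never computes a density for the ensemble. It rests on the volume of a cube, the limits of two fractions, and the monotonicity of coverage.

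## 1 Introduction

A classifier that may abstain can trade coverage for accuracy, and averaging several classifiers often improves this trade-off. Convexity does not explain the improvement, because selective risk is not convex in the prediction. Ding, Cao and Luo [1] explained it through the *ambiguous* samples, on which the members diverge, as opposed to the *definite* samples, on which they agree. Under the assumptions recalled in Section 4.1, their Theorem 1 says that the ensemble has strictly lower selective risk than a member at every sufficiently small coverage.

Their proof works with the density of the ensemble's confidence. This confidence is a maximum of averages, and much of their argument goes into controlling its density. We show that the density is not needed.

The ensemble can be within $u$ of certainty only if all $M$ members are within $Mu$ of certainty about the same class. On ambiguous samples this event has probability $O(u^M)$, whereas the single member is within $u$ of certainty with probability of order $u$. Ambiguous samples therefore form a vanishing fraction of what the ensemble accepts, but a positive fraction of what the member accepts. Since they have the higher error rate, the theorem follows. Appendix A gives the complete proof.

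## 2 Related Work

**Selective classification.** The trade-off between error and rejection goes back to Chow [2]. We use the risk–coverage formulation of El-Yaniv and Wiener [3], with the largest predictive probability as the confidence score [4].

**Ensembles.** Deep Ensemble [5] averages the predictive probabilities of independently trained networks. The benefit of averaging under convex losses is well understood [6, 7]. Averaging is also known to reduce confidence [8], and ensembles have been observed to improve selective performance by reordering samples [9].

**The source of the theorem.** The only earlier proof of the theorem that we know is in [1], and we owe three ideas to it:

- the division into definite and ambiguous samples;
- the comparison of the two risks as the threshold tends to 1;
- the observation that a large average confines every member to a short interval, which appears there as a restriction on a domain of integration [1, after (A.14)].

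Our contribution is the shorter argument, in which the last observation is applied directly to events. No result of [1] is used.

## 3 Problem Formulation

Let $(x,y)$ be a random sample with label $y\in\{1,\dots,K\}$. There are $M\ge2$ member models. Member $i$ outputs a probability vector $\pi_i(x)=(\pi_i^1(x),\dots,\pi_i^K(x))$, and the ensemble outputs $\pi_E=\frac1M\sum_{i=1}^M\pi_i$. We fix one member, denote it by $*$, and omit the argument $x$.

For $h\in\{*,E\}$, the prediction is $f_h=\arg\max_k\pi_h^k$, with a common rule for ties, and the confidence is $\kappa_h=\max_k\pi_h^k$. At threshold $t$, the model accepts the samples with $\kappa_h\ge t$. Its *coverage* and *selective risk* are

$$\phi_h(t)=P(\kappa_h\ge t),\qquad R_h(t)=P(f_h\ne y\mid\kappa_h\ge t),$$

where the risk is defined when $\phi_h(t)>0$. If two thresholds give a model the same coverage, they accept the same samples up to a null set, so they give the same risk.

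Each sample is either definite ($a=0$) or ambiguous ($a=1$), and both kinds have positive probability. We write

$$R_*(t\mid a=j)=P(f_*\ne y\mid\kappa_*\ge t,\ a=j).$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** *On definite samples, $\pi_1=\dots=\pi_M$. Given $a=1$, for each class $k$ the vector $(\pi_1^k,\dots,\pi_M^k)$ has a density bounded by some $B_k<\infty$. Put $B=\sum_kB_k$.*

**Assumption 2.** *The limits $r_j=\lim_{t\to1^-}R_*(t\mid a=j)$ exist for $j=0,1$, and $r_0<r_1$.*

**Assumption 3.** *For $j=0,1$, the confidence $\kappa_*$ has a conditional density $p(\kappa_*=t\mid a=j)$, which has a finite positive limit as $t\to1^-$.*

We worked from the supplementary material of [1], without its main text, so these are the hypotheses as its proof invokes them. In the numbering of that supplement, agreement on definite samples enters between (A.17) and (A.19), and the density bound enters in (A.15). Assumption 2 enters in (A.20) and (A.22), and Assumption 3 in (A.19) and (A.21). The finiteness in Assumption 3 is needed for (A.21), and Appendix B.3 shows that the theorem is false without it.

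### 4.2 Main Result

**Theorem 1** (Ding, Cao and Luo [1]). *Under Assumptions 1–3, there exist $\phi_0\in(0,1)$ and $\rho\in(0,1)$ such that*

$$R_E(s)<\rho<R_*(t)\qquad\text{whenever }\ \phi_E(s),\ \phi_*(t)\in(0,\phi_0).\tag{1}$$

*Both models attain every coverage in $(0,\phi_0)$. In particular, at each such coverage the ensemble has strictly lower selective risk than the member.*

The table compares the two proofs. The labels in the middle column are those of [1].

| Task | Proof in [1] | Proof in Appendix A |
|---|---|---|
| Bound the ambiguous mass accepted by the ensemble | Density of an average (Lemma A.1), density of a maximum (Lemma A.2), their combination (Lemma A.3), and integration (Lemma 1) | An inclusion of events and a union bound |
| Compare the risks | A risk decomposition, an intermediate bound (Lemma 2), Bayes' rule, and L'Hôpital's rule twice | Limits of two fractions |
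| Pass from thresholds to coverage | Differentiating and locally inverting both coverage functions | Monotonicity, with absence of atoms for attainment |

## 5 Conclusion

Under Assumptions 1–3, the advantage of the ensemble at small coverage comes from a difference in orders of magnitude. At threshold $t$, the member accepts ambiguous mass of order $1-t$, while the ensemble accepts only $O((1-t)^M)$. As in [1], the theorem makes no claim about large coverage.

## A Proof of Theorem 1

*Proof.* All limits are taken as $t\to1^-$. Put

$$m_j(t)=P(\kappa_*\ge t,\ a=j),\qquad e(t)=P(\kappa_E\ge t,\ a=1).$$

The ratio $m_j(t)/(1-t)$ is $P(a=j)$ times the average of the conditional density of $\kappa_*$ over $[t,1]$. By Assumption 3, it tends to some $c_j\in(0,\infty)$. In particular, $m_j(t)>0$ for every $t<1$.

**Step 1. The ensemble accepts few ambiguous samples.** If $\kappa_E\ge t$, then for some class $k$ the $M$ nonnegative numbers $1-\pi_i^k$ have sum at most $M(1-t)$. Hence $(\pi_1^k,\dots,\pi_M^k)$ lies in the cube $[1-M(1-t),\,1]^M$. Assumption 1 and a union bound over $k$ give

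$$e(t)\le BM^M(1-t)^M.$$

Since $M\ge2$, it follows that $e(t)/m_0(t)\to0$.

**Step 2. The two risks have different limits.** A selective risk is the probability of accepting and erring, divided by the probability of accepting. The two models coincide on definite samples. Let $e'(t)\in[0,e(t)]$ be the probability that a sample is ambiguous and that the ensemble accepts and misclassifies it. Then

$$R_E(t)=\frac{m_0(t)\,R_*(t\mid a=0)+e'(t)}{m_0(t)+e(t)}\ \longrightarrow\ r_0,$$

$$R_*(t)=\frac{m_0(t)\,R_*(t\mid a=0)+m_1(t)\,R_*(t\mid a=1)}{m_0(t)+m_1(t)}\ \longrightarrow\ \frac{c_0r_0+c_1r_1}{c_0+c_1}>r_0.$$

Choose $\rho$ strictly between the two limits. There is then $t_0<1$ such that $R_E<\rho<R_*$ throughout $(t_0,1)$.

**Step 3. Small coverage forces a high threshold.** Put $\phi_0=m_0(t_0)\in(0,1)$. The coverages $\phi_E=m_0+e$ and $\phi_*=m_0+m_1$ are nonincreasing, are at least $\phi_0$ at $t_0$, and tend to 0. So for either model, a threshold with coverage in $(0,\phi_0)$ lies in $(t_0,1)$. This proves (1).

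For attainment, note that neither confidence has an atom. Indeed, $\kappa_*$ has a density, and $\kappa_E=\kappa_*$ on definite samples. On ambiguous samples, $\kappa_E=t$ puts some vector $(\pi_1^k,\dots,\pi_M^k)$ on the hyperplane $\sum_iz_i=Mt$, which has probability zero. Both coverages therefore pass continuously from 1 to 0 and take every value in between. $\square$

## B Further Properties

Nothing in this appendix is needed for the proof of Theorem 1.

### B.1 The Sharp Constant in the Tail Bound

Lemma 1 of [1] contains the bound $P(\kappa_E\ge t\mid a=1)\le M^{M-1}B(1-t)^M$, which underlies the numerical estimates of $\phi_0$ there. Step 1 also recovers this bound. The vector $(1-\pi_i^k)_{i=1}^M$ in that step lies in the simplex $\{z\ge0:\sum_iz_i\le M(1-t)\}$, which has volume $M^M(1-t)^M/M!$. Thus Assumption 1 gives, for $t\le1$,

$$P(\kappa_E\ge t\mid a=1)\le\frac{M^{M-1}B(1-t)^M}{(M-1)!}.\tag{2}$$

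This is the earlier bound divided by $(M-1)!$, and the constant is sharp. Take $K=2$ and let $\pi_1^1,\dots,\pi_M^1$ be independent and uniform on $[0,1]$ given $a=1$, so that $B=2$. For $1-1/M<t<1$, the accepted region consists of two disjoint simplices of the above volume, so (2) is an equality.

### B.2 Two Diverse Members Suffice

Keep the other hypotheses, but require the density bound $B_k$ in Assumption 1 only for the pair $(\pi_1^k,\pi_2^k)$. Using these two coordinates in Step 1 gives $e(t)\le BM^2(1-t)^2$, and the rest of the proof of (1) is unchanged. So (1) holds even when the $M$ members have no joint density, for example when a third member duplicates the first. We do not assert attainment of every coverage in this setting.

### B.3 The Density Limit Must Be Finite

We give an example that satisfies every hypothesis except that $p(\kappa_*=t\mid a=0)\to\infty$, and in which the conclusion of Theorem 1 fails. Take $K=M=2$ and $P(a=0)=\frac12$. Write $|\cdot|$ for Lebesgue measure, and let

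$$W=\bigcup_{n\ge1}\,[2^{-n},\,2^{-n}+4^{-n}].$$

- On ambiguous samples, $\pi_1^1$ and $\pi_2^1$ are independent and uniform on $[0,1]$, and $y$ is an independent fair coin.
- On definite samples, $\pi_1^1=\pi_2^1=1-V^2/2$ with $V$ uniform on $(0,1)$, and $y=2$ exactly when $V\in W$.

Assumption 1 holds. So does Assumption 2, since $r_1=\frac12$ and the bound $|W\cap(0,v)|\le\frac43v^2$ gives $r_0=0$. On $(\frac12,1)$, the density of $\kappa_*$ is $2$ given $a=1$ and $(2(1-t))^{-1/2}$ given $a=0$.

For $v,w\in(0,1)$, we have

$$\phi_*(1-v^2/2)=\tfrac12(v+v^2),\qquad\phi_E(1-w^2/2)=\tfrac12(w+w^4).$$

Take $v=2^{-n}$ and choose $w$ with $w+w^4=v+v^2$, so that the coverages are equal. Then $v<w<v+v^2$, and hence $[v,w]\subset W$. The ensemble's probability of accepting and erring exceeds the member's by

$$\tfrac12(w-v)+\tfrac14(w^4-v^2)=\tfrac14(w-v)>0.$$

The ensemble therefore has the higher selective risk along a sequence of coverages tending to 0.
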